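# Foreground without Background: Dimension-Free Sensing of the Sparse Part of an Incoherent Low Rank plus Sparse Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive methods for low rank plus sparse matrices reconstruct both components, and so spend at least $kn$ measurements on a rank-$k$ background with $n$ columns. We show that this cost is avoidable when only the sparse component is wanted. Suppose it has $s$ nonzero entries, at most $t$ in each row and column, and the leverage scores of the background are at most $c/t$. Then $O(k^2+kt+s)$ suitably designed random, non-adaptive, noiseless measurements determine the sparse component of any fixed input, whatever the size of the matrix. This order is necessary whenever the leverage bound admits Gaussian backgrounds. A noise-stable hard thresholding algorithm attains it up to a factor polylogarithmic in $n$ and in the number of bits of accuracy, and decodes in time polynomial in $k$, $s$, $\log n$ and that number. In the setting of the lower bound, a dense Gaussian operator, or any operator valid for all inputs, needs $\Omega(kn)$ measurements on square matrices even if $s=1$. Three adaptive rounds reduce the noiseless count to $O(k^2+k\log n+s)$.

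## I. Introduction

In many uses of the low rank plus sparse model, the low rank part is a nuisance. A network operator wants the anomalous flows, and a surveillance system wants the moving objects. The background is estimated only to be subtracted. This suggests the following question.

**Problem.** *Let $X=L+M+E\in\mathbb R^{m\times n}$, where $\operatorname{rank}L\le k$, the matrix $M$ has at most $s$ nonzero entries with at most $t$ in each row and column, and $E$ is noise. Without knowing $X$, choose a linear operator $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$, with $p$ as small as possible, such that $M$ can be estimated from $y=\mathcal AX$.*

We take $1\le k,t\le m\le n$, $n\ge2$ and $t\le s\le tm$. No bound is placed on the norm or condition number of $L$.

Some incoherence is needed for $M$ to be well defined. The *leverage* of a subspace with orthonormal basis $U$ is $\max_a\|U^Te_a\|_2^2$. We call $L$ *$(\nu_1,\nu_2)$-incoherent* if its column and row spaces have leverage at most $\nu_1$ and $\nu_2$. Let $\mathcal C=\mathcal C(k,s,t,\nu)$ be the class of pairs $(L,M)$ as above in which $L$ is $(\nu,\nu)$-incoherent.

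Our standing assumption is $\nu t\le c$. This is the usual condition for robust PCA with arbitrary supports and *all* entries observed [4], [5]. Its order cannot be improved in general, since a $t\times t$ block of ones has rank one and leverage $1/t$.

### A. Joint recovery of both components

Robust PCA [2], [3] separates $L$ from $M$ given the whole matrix. SpaRCS [6] and Matrix ALPS [1] work from compressive measurements by alternating low rank and sparse estimates. Kyrillidis and Cevher [1] analyze both under restricted isometry (RIP) assumptions. They note that the analysis also needs properties of the iterates that they cannot verify.

Under incoherence, Wright et al. [7] prove recovery from $O((kn+s)\log^2n)$ measurements for random supports and signs. Tanner and Vary [8] obtain RIP guarantees with $O((kn+s)\log(mn/s))$ measurements. The term $kn$ is inherent in this line of work, because the rank-RIP alone forces injectivity on a subspace of dimension $kn$.

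### B. Partial recovery and sketching

The closest earlier work is that of Li and Haupt [9], where a count of the form "squared rank plus number of outliers" appears. Their outliers are whole columns, only their locations are recovered, and the measurements are adaptive.

Mardani et al. [10] recover entrywise anomalies after compressing one of the two dimensions, so each column is still measured. Sampling methods [11], [12] reconstruct $L$ from at least $kn$ entries, and reveal $M$ only where it is read. Bilinear sketches whose size depends only on $k$ and the accuracy can estimate the *norm* of a low rank residual [13].

We know of no earlier guarantee that recovers an entrywise sparse $M$ from fewer measurements than the background has degrees of freedom.

### C. Contributions

A *scheme* is a random operator $\mathcal A$ with a decoder. Its guarantee holds for each fixed input, with probability taken over the scheme.

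- We determine the measurement complexity of the noiseless problem up to a constant factor. For $C(k+\log n)/m\le\nu\le c/t$, the results are as follows. The upper bounds need only $\nu\le c/t$.

| Measurements | Number needed to determine $M$ |
|---|---|
| One operator valid for all inputs | at least $km/4$ |
| Independent Gaussian entries | more than $kn$ |
| Best random non-adaptive design | $\Theta(k^2+kt+s)$ |
| Three adaptive rounds | $O(k^2+k\log n+s)$ |

- For $\nu t\le c$, we give a noise-stable algorithm that attains the non-adaptive bound up to logarithmic factors. It alternates like Matrix ALPS, but never forms its low rank iterate. Nothing is assumed about the iterates, and the decoding time depends only polylogarithmically on $n$.

Thus a fixed number of anomalies on an incoherent background of fixed rank is determined by a number of measurements that does not grow with the matrix.

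Section II describes the basic algorithm, and Section III analyzes it. Section IV gives the complete scheme. Section V contains the exact measurement counts. Proofs are in the Appendix.

**Notation.** We write $\|R\|$, $\|R\|_F$ and $\|R\|_\infty$ for the operator norm, Frobenius norm and largest absolute entry. The largest Euclidean norms of a row and of a column are $\|R\|_{\rm row}$ and $\|R\|_{\rm col}$. The matrices $U,V$ are orthonormal bases of the column and row spaces of $L$.

An *$(s;t_1,t_2)$-pattern* is a set of at most $s$ positions, with at most $t_1$ per column and $t_2$ per row. The matrices supported on such patterns form $\Sigma(s;t_1,t_2)$. The matrix $R_\Omega$ equals $R$ on $\Omega$ and is zero elsewhere. Submatrices are written $R_{\mathcal I:}$, $R_{:\mathcal J}$ and $R_{\mathcal I\mathcal J}$. The matrix $W^\dagger_\lambda$ is the pseudoinverse of $W$ after all singular values at most $\lambda$ are set to zero. The letters $C,c$ denote positive absolute constants.

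## II. Hard Thresholding with an Implicit Low Rank Iterate

In this section and the next, $M\in\Sigma(s;t_1,t_2)$ and both dimensions of $X$ are at most $n$. We are given $\Gamma\ge\|M\|_\infty$ and an accuracy $0<\varepsilon\le\Gamma$. For a large absolute integer constant $\kappa$, put

$$\ell=\lceil\log_2(n+\log_2(\Gamma/\varepsilon))\rceil,\qquad \theta=\sqrt{t_1t_2},\qquad \bar t=\max(t_1,t_2),$$

$$r=C(k+\ell),\qquad w=\kappa^4\ell(s+kt_1t_2),\qquad d=\kappa^4\ell\bar t+\lceil\sqrt w\rceil .$$

"With high probability" (w.h.p.) means with failure probability at most $2^{-K\ell}$. The constant $K$ can be made as large as needed by enlarging the sample sizes by constant factors. This permits union bounds over $2^{O(\ell)}$ events.

A *table* with parameters $(d,w)$ is a map

$$\mathcal H(D)=\pi(H_1DH_2^T)\in\mathbb R^w .$$

The matrices $H_1,H_2$ have $d$ rows, and each of their columns is a uniformly random signed coordinate vector. The map $\pi$ adds each of the $d^2$ entries of its argument to a uniformly random one of $w$ buckets. All choices are independent.

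For each binary digit of the row or column index, and each value of that digit, the table has a *masked version*. It is obtained by zeroing the columns of $H_1$, respectively $H_2$, whose index has the other value. A *hash sketch* consists of $C\ell$ independent tables and their masked versions, so $O(\ell^2)$ maps in all.

A *bank* consists of a hash sketch and independent matrices $B$ and $G$, with $r$ rows and $r$ columns respectively, whose entries are independent $N(0,1/r)$. It records $BXG$ and, for every map in its hash sketch,

$$\mathcal H(X),\qquad H_1XG,\qquad BXH_2^T .$$

For any known sparse $\widehat M$, linearity gives the same quantities for $X'=X-\widehat M$. Moreover, for every $r\times r$ matrix $F$,

$$\mathcal H\big(X'-X'G\,F\,BX'\big)=\mathcal H(X')-\pi\big((H_1X'G)\,F\,(BX'H_2^T)\big).\tag{1}$$

We can therefore subtract the low rank matrix $X'GFBX'$ inside the sketch, although its factors $X'G$ and $BX'$ have not been measured.

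Let $\mathcal P(Y)=Y_\Omega$, where $\Omega$ is an $(s;t_1,t_2)$-pattern maximizing $\|Y_\Omega\|_F$. Finding it is a minimum cost flow problem on the nonzero entries of $Y$. For $u\in[0,1/2]$, define the entrywise rounding

$$Q_g(x)=g\operatorname{sign}(x)\lfloor |x|/g+u\rfloor .$$

> **Algorithm 1**
>
> **Input:** $T=C\ell$ independent banks, $\Gamma$, $\varepsilon$.
>
> **Initialize:** $u$ uniform on $[0,1/2]$, $g\leftarrow4\Gamma$, $\widehat M\leftarrow0$.
>
> **Repeat** the following phase:
> 1. Set $\zeta\leftarrow ng$.
> 2. For each of the $T$ banks in turn:
>    - If $\zeta\le24\varepsilon$, return $\widehat M$.
>    - **Low rank estimation.** With $X'=X-\widehat M$ and $\lambda=\kappa\theta\zeta$, compute $F=(BX'G)^\dagger_\lambda$. This defines $\widehat L=X'GFBX'$ implicitly.
>    - **Sparse estimation.** Compute the hash sketch of $X'-\widehat L$ by (1), and decode it to $\widehat D$ by Lemma 2. Set $\widehat M\leftarrow\mathcal P(\widehat M+\widehat D)$ and $\zeta\leftarrow\zeta/2$.
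> 3. Set $g\leftarrow g/2$ and $\widehat M\leftarrow Q_g(\widehat M)$.

Several ingredients are known. The formula for $\widehat L$ is the two-sided sketch of Clarkson and Woodruff [14], with a truncated core as in [15]. The tables are CountSketch [16] with product hashing [17] and bit tests [18]. Decreasing thresholds with entrywise error control come from [5]. Random rounding as a way to reuse randomness is due to Saks and Zhou [19].

## III. Convergence Guarantees

We measure errors in the norm

$$\|R\|_{(t_1,t_2)}=\max\Big\{\|R\|_\infty,\ \frac{\|R\|_{\rm col}}{\sqrt{t_1}},\ \frac{\|R\|_{\rm row}}{\sqrt{t_2}},\ \frac{\|R\|}{\theta},\ \frac{\|R\|_F}{\theta\sqrt k}\Big\}.$$

Controlling its last term is what allows $B$ and $G$ to have size about $k$, however large $s$ is.

**Theorem 1.** *Let $L$ have rank at most $k$ and be $(\kappa^{-4}/t_1,\kappa^{-4}/t_2)$-incoherent. Let $M\in\Sigma(s;t_1,t_2)$, $\|M\|_\infty\le\Gamma$ and $\|E\|_{(t_1,t_2)}\le\varepsilon$. Then w.h.p. Algorithm 1 returns $\widehat M$ with*

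$$\|\widehat M-M\|_{(t_1,t_2)}\le24\varepsilon .$$

*It uses $O\big(\ell^3r^2+\ell^4(r\bar t+kt_1t_2+s)\big)$ non-adaptive measurements and $\operatorname{poly}(k,s,\bar t,\ell)\log(2\Gamma/\varepsilon)$ decoding operations.*

We count real arithmetic operations, charge $\operatorname{poly}(r)$ for an $r\times r$ SVD, and assume random access to the description of the operator.

The proof has three modules. They use the norm

$$[R]=\max\Big\{\|R\|_\infty,\ \max_\Omega\frac{\|R_\Omega\|_F}{\theta\sqrt k}\Big\}\le\|R\|_{(t_1,t_2)},$$

where $\Omega$ ranges over $(2s;2t_1,2t_2)$-patterns.

### A. Low rank estimation

**Lemma 1 (Error of a truncated sketch).** *Let $B,G$ be any matrices with $\sigma_{\min}(BU),\sigma_{\min}(G^TV)\ge1/2$. Suppose $\|N_0\|\le\lambda$, and put*

$$\widehat L=(LG+N_c)\,(BLG+N_0)^\dagger_\lambda\,(BL+N_r).$$

*Then*

$$L-\widehat L=UK_1V^T+UK_2N_r+N_cK_3V^T+N_cK_4N_r,\tag{2}$$

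*with $\|K_1\|\le20\lambda$, $\|K_2\|,\|K_3\|\le4$ and $\|K_4\|\le1/\lambda$. If also $\|N_r\|\le\lambda$, then*

$$\|L-\widehat L\|_F\le20\sqrt k\,\lambda+4\|N_r\|_F+5\|N_c\|_F.\tag{3}$$

**Corollary 1.** *Let $L$ be as in Theorem 1, and let $X'=L+R$ for a fixed $R$ with $\|R\|_{(t_1,t_2)}\le2\zeta$. For $\kappa\ge16$, the error $Z=L-\widehat L$ of the low rank step satisfies w.h.p.*

$$[Z]\le C\zeta/\kappa,\qquad \|Z\|_{\rm row},\|Z\|_{\rm col}\le C\sqrt{\bar t}\,\zeta,\qquad \|Z\|_F\le C\kappa\theta\sqrt k\,\zeta,$$

*where $C$ does not depend on $\kappa$.*

So $Z$ may exceed $R$ in Frobenius norm, but it is small on every sparse pattern. The remaining bounds suffice for hashing.

### B. Reading the residual

**Lemma 2 (Hash decoding).** *Let $D=S+N$ be fixed, with $S\in\Sigma(s;\bar t,\bar t)$. Consider a hash sketch with any parameters satisfying $w\ge64s$, $d\ge64\bar t$ and $d^2\ge w$. From it one can compute, in time $\operatorname{poly}(w,\ell)$, a matrix $\widehat D$ with $O(w\ell)$ nonzero entries such that w.h.p., for all $(a,b)$,*

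$$|\widehat D_{ab}-D_{ab}|^2\le C\ell\,v_{ab},\qquad v_{ab}=\frac{\|N\|_F^2}{w}+\frac{\|e_a^TN\|_2^2+\|Ne_b\|_2^2}{d}.$$

For every $(2s;2\bar t,2\bar t)$-pattern $\Omega$, direct summation gives

$$\sum_{(a,b)\in\Omega}v_{ab}\le\Big(\frac{2s}{w}+\frac{4\bar t}{d}\Big)\|N\|_F^2.\tag{4}$$

### C. Sparse projection

**Lemma 3.** *Let $M\in\Sigma(s;t_1,t_2)$ and $M'=\mathcal P(M+N)$. Then $\|M'-M\|_F\le2\|N_\Lambda\|_F$ for some $(2s;2t_1,2t_2)$-pattern $\Lambda$, and $\|M'-M\|_{(t_1,t_2)}\le6[N]$.*

Together, the modules show that a step with a fresh bank halves the error bound. Rounding then lets the same banks serve in every phase.

## IV. The Complete Scheme

With $t_1=t_2=t$, Theorem 1 has a term $kt^2$ where we want $kt$. To remove the extra factor, we run Algorithm 1 only on a random set of rows and on a random set of columns. In each of these strips, one of the two degrees is logarithmic. Put

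$$q=\min(1,C\ell/t),\qquad t'=2qt=O(\ell).$$

**Lemma 4 (Sampling).** *Let $(L,M)\in\mathcal C$ with $\nu t\le1$, and fix a matrix $R$ and a number $t_2\ge1$. Let $\mathcal I$ contain each row independently with probability $q$. Then w.h.p.:*

1. *$U_{\mathcal I:}^TU_{\mathcal I:}\succeq(q/2)I$. Hence $L_{\mathcal I:}$ has the row space of $L$ and is $(2\nu/q,\nu)$-incoherent.*
2. *Every column of $M_{\mathcal I:}$ has at most $t'$ nonzero entries.*
3. *$\|R_{\mathcal I:}\|_{(t',t_2)}\le\|R\|_{(t,t_2)}$.*

> **Algorithm 2**
>
> **Input:** $\Gamma\ge\sigma>0$. Put $\varepsilon=\sigma/(t\sqrt k)$.
> 1. Sample rows $\mathcal I$ and columns $\mathcal J$ independently at rate $q$.
> 2. Run Algorithm 1 on $X_{\mathcal I:}$ with degrees $(t',t)$, obtaining $M_1$. Run it independently on $X_{:\mathcal J}$ with degrees $(t,t')$, obtaining $M_2$. Both runs use sparsity $\min(s,t'n)$.
> 3. With fresh Gaussian matrices $B_0,G_0$ as in a bank, and $\lambda=400t\varepsilon$, define implicitly
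> $$\widehat L=q^{-1}(X_{:\mathcal J}-M_2)G_0\,\Big(q^{-1}B_0(X_{\mathcal I:}-M_1)_{:\mathcal J}G_0\Big)^\dagger_\lambda\,B_0(X_{\mathcal I:}-M_1).$$
> 4. Take a fresh hash sketch with $w=64\ell s$ and $d=64\ell t+\lceil\sqrt w\rceil$. Evaluate it on $X-\widehat L$ as in (1), decode it to $\widehat D$, and return $\widehat M=\mathcal P(\widehat D)$, using $(s;t,t)$-patterns.

Steps 3 and 4 use the measurements $B_0X_{\mathcal I\mathcal J}G_0$, $H_1X_{:\mathcal J}G_0$, $B_0X_{\mathcal I:}H_2^T$ and $\mathcal H(X)$. All measurements can therefore be fixed in advance.

**Theorem 2.** *Let $(L,M)\in\mathcal C(k,s,t,\nu)$ with $\nu t\le c$ and $\|M\|_\infty\le\Gamma$. Let $E$ be fixed, and let $0<\sigma\le\Gamma$ satisfy*

$$\sigma\ge\max\big\{\|E\|_F,\ \sqrt k\|E\|,\ \sqrt{kt}\|E\|_{\rm row},\ \sqrt{kt}\|E\|_{\rm col},\ t\sqrt k\|E\|_\infty\big\}.\tag{5}$$

*Algorithm 2 takes*

$$p=O\big((k^2+kt+s)\,\ell^5\big),\qquad \ell=O\big(\log(n+\log(\Gamma/\sigma))\big),$$

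*non-adaptive measurements and decodes in $\operatorname{poly}(k,s,\ell)\log(2\Gamma/\sigma)$ operations. With probability at least $1-1/n$,*

$$\|\widehat M-M\|_F\le C\sigma .$$

If $E=0$, then $\sigma$ is simply the requested accuracy, and an integer-valued $M$ is recovered exactly by rounding. If $E$ is a multiple of an $n\times n$ random sign matrix and $kt\le n$, the right side of (5) is typically $O(\|E\|_F)$.

For a uniformly random support, as assumed in [1], one can take $t=O(s/m+\log n)$ with probability $1-1/n$. If this $t$ satisfies $\nu t\le c$, the count becomes $k^2+s$ up to logarithmic factors.

The same proof recovers the background alone, at a cost independent of $s$.

**Corollary 2.** *Under the assumptions of Theorem 2, $O(kn+(k^2+kt+n)\ell^5)$ non-adaptive measurements suffice to compute, in polynomial time and with probability at least $1-1/n$, a matrix $\widehat L$ with $\|\widehat L-L\|_F\le C\sigma$.*

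## V. The Exact Number of Measurements

In this section $E=0$ and decoding time is unrestricted. The lower bounds assume

$$C(k+\log n)/m\le\nu\le1/(8t).\tag{6}$$

The first inequality ensures that backgrounds with Gaussian factors typically belong to the class.

**Theorem 3.**

*(a) If $\nu t\le1/8$, there is a non-adaptive scheme with*

$$p=2k\big(k+16t+5\lceil\sqrt s\rceil\big)+s+1=O(k^2+kt+s)$$

*that returns $M$ with probability one, for each $(L,M)\in\mathcal C$.*

*(b) Assume (6). Suppose a non-adaptive scheme achieves $\|\widehat M-M\|_F\le1/10$ with probability at least $1/2$, for each $(L,M)\in\mathcal C$ with $\|M\|_\infty\le n$. Then $p\ge\max\{s,\ k(k+t)/4\}$.*

In particular, under (6), Theorem 2 is optimal up to its logarithmic factors. The next result shows that both the per-input guarantee and a structured design are necessary.

**Theorem 4.** *Assume (6). The following hold even when $s=t=1$.*

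*(a) If $\mathcal A(L+M)$ determines $M$ for all $(L,M)\in\mathcal C$ simultaneously, then $p\ge km/4$.*

*(b) If $\mathcal A$ has independent standard Gaussian entries and $p\le kn$, no decoder meets the requirement of Theorem 3(b).*

Finally, adaptivity replaces $t$ by $\log n$.

**Theorem 5.** *If $\nu t\le1/32$, then $O(k^2+k\log n+s)$ random linear measurements, chosen in three adaptive rounds, determine $M$ with probability at least $1-1/n$ for each $(L,M)\in\mathcal C$.*

For example, take $t=s=k^2$ and $k\ge\log n$, with (6) and $\nu t\le1/32$. Non-adaptive schemes need $\Omega(s^{3/2})$ measurements, while three rounds need only $O(s)$.

## VI. Conclusions

Under (6), recovering the sparse component from random non-adaptive measurements costs $\Theta(k(k+t)+s)$. The dimension $n$ in the usual count $kn+s$ is replaced by $k+t$. For $\nu t\le c$, hard thresholding attains this count stably, up to logarithmic factors.

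The guarantees concern designed operators, with signal and noise fixed before the operator is drawn. We have not optimized constants or logarithms, and we report no experiments. Whether adaptive schemes also need $\Omega(k^2)$ measurements is left open.

## VII. Appendix

### A. Standard tools

*Gaussian sketches.* Let $B$ be as in a bank and let $Y$ be fixed. Then w.h.p.

$$\|BY\|_F\le2\|Y\|_F,\qquad\|BY\|\le2\|Y\|+\|Y\|_F/\sqrt r,\qquad\sigma_{\min}(BU)\ge3/4.$$

See [20, Propositions 10.1 and 10.3] and [21, Theorem II.13]. Consequently, if $R$ is fixed and $\|R\|_{(t_1,t_2)}\le z$, then w.h.p.

$$\begin{gathered}\|BR\|,\|RG\|\le3\theta z,\qquad\|BR\|_F,\|RG\|_F\le2\theta\sqrt k\,z,\\ \|BR\|_{\rm col}\le2\sqrt{t_1}\,z,\qquad\|RG\|_{\rm row}\le2\sqrt{t_2}\,z,\qquad\|BRG\|\le8\theta z.\end{gathered}\tag{7}$$

*Matrix Chernoff bounds* [22]. Let $S$ be a sum of independent positive semidefinite matrices of size at most $n$ and norm at most $b$.

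- If $\mathbb ES\preceq\mu I$, then $\Pr(\|S\|>2\mu)\le ne^{-\mu/(3b)}$.
- If $\mathbb ES\succeq\mu I$, then $\Pr(\lambda_{\min}(S)<\mu/2)\le ne^{-\mu/(8b)}$.

*Dimension counting.* Consider a semialgebraic family of subsets of a Euclidean space, indexed by a semialgebraic set $\mathcal D$. If every member has codimension greater than $\dim\mathcal D$, their union has measure zero.

*Leverage and supports.* Let a subspace have leverage at most $\nu$, and let $\mathcal W$ be a subspace of it supported on $h$ coordinates. The trace of the projector onto $\mathcal W$ gives

$$\dim\mathcal W\le h\nu.\tag{8}$$

### B. Proof of Lemma 1

Put $W_0=BLG$, $W=W_0+N_0$ and $F=W^\dagger_\lambda$. By definition,

$$\|F\|\le1/\lambda,\qquad \|WF\|,\|FW\|\le1,\qquad\|W-WFW\|\le\lambda.$$

Hence $\|W_0F\|,\|FW_0\|\le2$. Also,

$$W_0-W_0FW_0=(W-WFW)-N_0+N_0FW+WFN_0-N_0FN_0$$

has norm at most $5\lambda$.

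Let $A_1=(BU)^\dagger$ and $A_2=(V^TG)^\dagger$, both of norm at most 2. Then

$$L=UA_1W_0A_2V^T,\qquad LG=UA_1W_0,\qquad BL=W_0A_2V^T.$$

Expanding $\widehat L$ gives (2), with

$$K_1=A_1(W_0-W_0FW_0)A_2,\quad K_2=-A_1W_0F,\quad K_3=-FW_0A_2,\quad K_4=-F.$$

The norm bounds follow. Since $K_1$ has rank at most $k$, so does (3). ∎

### C. Proof of Corollary 1

Apply (7) with $z=2\zeta$. Since $\kappa\ge16$, the matrices $N_0=BRG$, $N_r=BR$ and $N_c=RG$ have norm at most $\lambda=\kappa\theta\zeta$. Lemma 1 applies, and (3) gives the Frobenius bound.

For any product $PKQ$ and any $(2s;2t_1,2t_2)$-pattern $\Omega$,

$$\|PKQ\|_\infty\le\|K\|\,\|P\|_{\rm row}\|Q\|_{\rm col},$$

$$\|(PKQ)_\Omega\|_F\le\|K\|\min\big\{\sqrt{2t_2}\,\|P\|_F\|Q\|_{\rm col},\ \sqrt{2t_1}\,\|P\|_{\rm row}\|Q\|_F\big\}.$$

We have $\|U\|_{\rm row}\le\kappa^{-2}/\sqrt{t_1}$, $\|V^T\|_{\rm col}\le\kappa^{-2}/\sqrt{t_2}$ and $\|U\|_F,\|V\|_F\le\sqrt k$. Substituting these and (7) gives the following bounds, up to absolute constants.

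| Term | Largest entry | Frobenius norm on $\Omega$, divided by $\theta\sqrt k$ |
|---|---|---|
| $UK_1V^T$ | $\zeta/\kappa^3$ | $\zeta/\kappa$ |
| $UK_2N_r$ | $\zeta/\kappa^2$ | $\zeta/\kappa^2$ |
| $N_cK_3V^T$ | $\zeta/\kappa^2$ | $\zeta/\kappa^2$ |
| $N_cK_4N_r$ | $\zeta/\kappa$ | $\zeta/\kappa$ |

The second line uses the second expression in the minimum. The other lines use the first. Thus $[Z]\le C\zeta/\kappa$.

Finally, $\|PKQ\|_{\rm row}\le\|P\|_{\rm row}\|K\|\|Q\|$ bounds the row norms of each term by $C\sqrt{t_2}\zeta$. Columns are symmetric. ∎

### D. Proof of Lemma 2

Fix a position $(a,b)$ and one table. Another position shares its bucket with probability at most $1/w+1/d$ if it lies in the same row or column. Otherwise the probability is at most $1/w+1/d^2\le2/w$. So another nonzero entry of $S$ shares the bucket with probability at most $2s/w+2\bar t/d\le1/16$.

The products of row and column signs are orthonormal across distinct positions, and independent of the bucket assignments. The contribution to this bucket from the other entries of $N$ therefore has second moment at most $2v_{ab}$. The same holds in every masked version.

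There are at most $5\ell$ versions, including the unmasked one. By Chebyshev's inequality, all these contributions have absolute value at most $\eta=\sqrt{160\ell v_{ab}}$, except with probability $1/16$. Call the table *good* for $(a,b)$ if neither failure occurs.

In a good table, the bucket value multiplied by the signs of row $a$ and column $b$ is within $\eta$ of $D_{ab}$. If $|D_{ab}|>2\eta$, then for every digit, the mask containing $(a,b)$ has the larger absolute value in that bucket.

The decoder makes these comparisons in every bucket of every table, reading one candidate position from each and discarding indices out of range. At each candidate it outputs the median, over the tables, of the signed bucket values. Elsewhere it outputs zero.

Each table is good with probability at least $7/8$. So w.h.p. every position has a majority of good tables. Every candidate then has error at most $\eta$, and every other position has $|D_{ab}|\le2\eta$. ∎

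### E. Proof of Lemma 3

Let $Y=M+N$ and $\Omega=\operatorname{supp}M$. Let $\Omega'$ be the selected pattern, and put $\Lambda=\Omega\cup\Omega'$. By optimality,

$$\|Y_\Lambda-M'\|_F^2=\|Y_\Lambda\|_F^2-\|Y_{\Omega'}\|_F^2\le\|Y_\Lambda\|_F^2-\|Y_\Omega\|_F^2\le\|N_\Lambda\|_F^2.$$

The triangle inequality gives the first claim.

On $\Omega'$, the entrywise error is at most $\|N\|_\infty$. Consider $(a,b)\in\Omega\setminus\Omega'$. Adding it to $\Omega'$ can violate three constraints: its row, its column, and the total count. Since $\Omega$ satisfies these constraints and contains $(a,b)$, each violated constraint involves a position of $\Omega'\setminus\Omega$.

Remove one such position for each violation, and add $(a,b)$. The result is an admissible pattern, so optimality gives $Y_{ab}^2\le3\|N\|_\infty^2$. Therefore $\|M'-M\|_\infty\le3\|N\|_\infty$.

The matrix $\Delta=M'-M$ lies in $\Sigma(2s;2t_1,2t_2)$. Its column and row norms are at most $\sqrt{2t_1}\|\Delta\|_\infty$ and $\sqrt{2t_2}\|\Delta\|_\infty$. The Schur test gives $\|\Delta\|\le2\theta\|\Delta\|_\infty$. With the first claim, this proves the second. ∎

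### F. Proof of Theorem 1

*One step.* Suppose $\widehat M$ is independent of the current bank, $\|M-\widehat M\|_{(t_1,t_2)}\le\zeta$, and $\zeta>24\varepsilon$. Corollary 1 applies to $R=M-\widehat M+E$. Thus $D=X'-\widehat L=R+Z$ satisfies

$$\|D\|_F\le C\kappa\theta\sqrt k\,\zeta,\qquad\|D\|_{\rm row},\|D\|_{\rm col}\le C\sqrt{\bar t}\,\zeta.$$

This matrix is independent of the bank's hash sketch. Lemma 2 with $S=0$, together with (4) and the choice of $d,w$, gives $[\widehat D-D]\le C\zeta/\kappa$. Now

$$\widehat M+\widehat D=M+E+Z+(\widehat D-D).$$

By Lemma 3, the new error is at most $6(\zeta/24+C\zeta/\kappa)$. Fix $\kappa$ so that this is at most $\zeta/2$.

*Reusing the banks.* The schedule of $g$ and $\zeta$ is deterministic, and has $O(\log(2n\Gamma/\varepsilon))=O(2^\ell)$ phases. For each $g$ in the schedule, define the *ideal phase* as that phase started from $Q_g(M)$.

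Its initial error is at most $\|M-Q_g(M)\|_F\le ng$. The input to its $j$th step depends only on $u$ and the first $j-1$ banks. The one-step bound therefore holds w.h.p. at every step of every ideal phase. An ideal phase that returns has error at most $24\varepsilon$. One that completes all $T$ steps has entrywise error at most $ng2^{-T}$.

The discontinuities of $Q_{g/2}$ are the points $\pm(g/2)(j-u)$ for integers $j\ge1$. A fixed entry of $M$ is within $ng2^{-T}$ of one with probability at most $8n2^{-T}$. By a union bound, w.h.p. this happens for no entry and no phase. Every completed ideal phase then ends exactly at $Q_{g/2}(M)$.

The algorithm starts at $0=Q_{4\Gamma}(M)$. By induction, on these events its actual phases coincide with the ideal ones. This proves the error bound.

*Cost.* There are $O(\ell)$ banks, each with $r^2+O(\ell^2)(2rd+w)$ measurements. The inequality $r\sqrt w\le r^2+w$ gives the stated count. Each step handles only dense matrices and lists of entries of size $\operatorname{poly}(k,s,\bar t,\ell)$. ∎

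### G. Proof of Lemma 4

The case $q=1$ is immediate. Otherwise $qt=C\ell$. Normalize $\|R\|_{(t,t_2)}=1$, and apply the Chernoff bounds to the following sums over sampled rows.

| Sum | Bound $b$ on a summand | Bound $\mu$ on the mean |
|---|---|---|
| $U_{\mathcal I:}^TU_{\mathcal I:}$ (lower tail) | $\nu$ | $q$ |
| Nonzero entries in a column of $M_{\mathcal I:}$ | $1$ | $qt$ |
| Squared norm of a column of $R_{\mathcal I:}$ | $1$ | $qt$ |
| $R_{\mathcal I:}^TR_{\mathcal I:}$ | $t_2$ | $qtt_2$ |
| Squared Frobenius norm of $R_{\mathcal I:}$ | $t_2$ | $kqtt_2$ |

In every line $\mu/b\ge C\ell$. Sampling cannot increase entries or row norms, and $t'=2qt$. This gives claims 2 and 3 and the matrix inequality in claim 1.

For a sampled row $u_a^T$ of $U$, we have $u_a^T(U_{\mathcal I:}^TU_{\mathcal I:})^{-1}u_a\le2\nu/q$, which is the leverage bound. The row space is preserved because $U_{\mathcal I:}$ has full column rank. ∎

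### H. Proof of Theorem 2 and Corollary 2

Take $c=\kappa^{-4}/4$, so that $2\nu/q\le\kappa^{-4}/t'$. Condition (5) says that $\|E\|_{(t,t)}\le\varepsilon$. By Lemma 4 and its transpose, Theorem 1 applies w.h.p. to both strips. Define

$$R_1=(X-L)_{\mathcal I:}-M_1,\qquad R_2=(X-L)_{:\mathcal J}-M_2.$$

Then $\|R_1\|_{(t',t)}$ and $\|R_2\|_{(t,t')}$ are at most $25\varepsilon$. Since $R_1$ is independent of $\mathcal J$, Lemma 4 also gives $\|(R_1)_{:\mathcal J}\|_{(t',t')}\le25\varepsilon$.

Define $B,G$ by $BY=q^{-1/2}B_0Y_{\mathcal I:}$ and $YG=q^{-1/2}Y_{:\mathcal J}G_0$. Then w.h.p.

$$\sigma_{\min}(BU),\ \sigma_{\min}(G^TV)\ge\frac{3}{4\sqrt2}>\frac12 .$$

The matrix $\widehat L$ has the form of Lemma 1, with

$$N_r=q^{-1/2}B_0R_1,\qquad N_c=q^{-1/2}R_2G_0,\qquad N_0=q^{-1}B_0(R_1)_{:\mathcal J}G_0.$$

By (7) and $t'=2qt$,

$$\|N_0\|,\|N_r\|\le400t\varepsilon=\lambda,\qquad\|N_r\|_F,\|N_c\|_F\le71\sigma.$$

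Hence (3) gives $\|L-\widehat L\|_F\le C\sigma$.

Write $D=X-\widehat L=M+N$, where $\|N\|_F\le C\sigma$. The final hash sketch is independent of $N$. Lemma 2 with $S=M$, together with (4), gives $\|(\widehat D-D)_\Lambda\|_F\le C\sigma$ on every $(2s;2t,2t)$-pattern $\Lambda$. Lemma 3 yields $\|\widehat M-M\|_F\le C\sigma$.

Since $t'=O(\ell)$, $t'\le2t$ and $r=O(k\ell)$, the two strips cost

$$O\big(\ell^5(k^2+kt)+\ell^4\min(s,\ell n)\big)$$

measurements. Steps 3 and 4 cost $O(\ell^4(k^2+kt+s))$. The time bound follows as in Theorem 1, using $t\le s$.

For Corollary 2, omit Step 4 and measure $X_{:\mathcal J}G_0$ and $B_0X_{\mathcal I:}$ in full. These $r(m+n)$ measurements make $\widehat L$ explicit. ∎

### I. Proof of Theorem 3(a)

Let $d=k+16t+5\lceil\sqrt s\rceil$. Take independent Gaussian $B\in\mathbb R^{d\times m}$, $G\in\mathbb R^{n\times d}$ and $\Phi:\mathbb R^{d\times d}\to\mathbb R^p$. Measure $y=\Phi(BXG)$.

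Given $B,G$, the set

$$\{Z+BM'G:\ \operatorname{rank}Z\le k,\ M'\in\Sigma(s;t,t)\}$$

has dimension at most $2kd+s<p$. For each member $Y'\ne BXG$, the condition $\Phi(Y'-BXG)=0$ has codimension $p$. So $y$ almost surely determines $BXG$.

The decoder returns the $M'\in\Sigma(s;t,t)$ minimizing $\operatorname{rank}B(X-M')G$. Put $k_0=\operatorname{rank}L$. It suffices to prove that, almost surely,

$$\operatorname{rank}B(L+\Delta)G>k_0\quad\text{for all nonzero }\Delta\in\Sigma(2s;2t,2t).\tag{9}$$

Consider those $\Delta$ of rank $\rho\ge1$. Each is determined by $\rho$ of its rows and $\rho$ of its columns. They therefore form a set of dimension at most $\min(2s,4t\rho)$.

The column space of such a $\Delta$ is supported on at most $2t\rho$ coordinates. By (8), it meets the column space of $L$ in dimension at most $\rho/4$. The same holds for rows. Using the two compact SVDs, write $L+\Delta=[U,U']\,D\,[V,V']^T$ with $D$ invertible of size $k_0+\rho$. Sylvester's rank inequality gives

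$$\operatorname{rank}(L+\Delta)\ge k_0+\rho/2.$$

Put $j=\min(\lceil\rho/2\rceil,\lceil\sqrt s\rceil)$ and $i=\lceil j/2\rceil$. Let $Y_0$ consist of $k_0+j$ independent columns of $L+\Delta$. If (9) fails for this $\Delta$, one of the following occurs.

- The matrix $BY_0$ has rank deficiency at least $i$.
- The matrix $B(L+\Delta)$ has $k_0+j-i+1$ independent rows, and their product with $G$ has rank deficiency at least $j-i+1$.

For $1\le e\le h\le d$, the $d\times h$ matrices of rank at most $h-e$ have codimension $e(d-h+e)$. In the first case the matrix is a surjective linear image of $B$. In the second it is a surjective linear image of $G$, for fixed $B$. Thus the bad pairs $(B,G)$ have codimension greater than

$$\frac j2(d-k-j)\ge j\big(8t+2\lceil\sqrt s\rceil\big)\ge\min(4t\rho,2s).$$

Dimension counting, for each $\rho$, proves (9). ∎

### J. Proof of Theorem 3(b)

The argument uses tangent spaces to the low rank matrices, in the manner of Terracini's lemma. Fix $\mathcal A$. For an integer $\rho\ge0$, let $U_1,U_2\in\mathbb R^{m\times\rho}$ and $V_1,V_2\in\mathbb R^{n\times\rho}$ be independent standard Gaussian matrices. Put

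$$\mathcal T=\{U_1Y^T+ZV_1^T:\ Y\in\mathbb R^{n\times\rho},\ Z\in\mathbb R^{m\times\rho}\}.$$

*An increment bound.* Let $f(j)$ be the maximum, over $u_1,\dots,u_j$, of the dimension of $\sum_{i\le j}\mathcal A(u_i\mathbb R^{1\times n})$. Gaussian vectors attain this maximum almost surely. The dimension that $u_{j+1}$ adds to $u_1,\dots,u_j$ is at most the dimension it adds to $u_2,\dots,u_j$. Hence $f$ is concave.

Since $f(0)=0$ and $f\le p$, we get $f(\rho+1)-f(\rho)\le p/(\rho+1)$. Therefore, almost surely, for *every* $u$,

$$\operatorname{rank}\big(v\mapsto\mathcal A(uv^T)\bmod\mathcal A(U_1\mathbb R^{\rho\times n})\big)\le\frac p{\rho+1}.\tag{10}$$

*A hidden sparse direction.* Take $\rho=\lfloor k/2\rfloor$, so that $(\rho+1)(\rho+t)\ge k(k+t)/4$.

Suppose $p<k(k+t)/4$. For $u=e_1$, the map in (10) has rank less than $\rho+t$. Almost surely, the images of the $\rho$ columns of $V_1$ are independent or span its range. Thus $v\mapsto\mathcal A(e_1v^T)\bmod\mathcal A(\mathcal T)$ has rank less than $t$. Let $\Omega$ be the first $t$ positions of the first row. There is then a matrix $\Delta$ supported on $\Omega$ with

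$$\|\Delta\|_F=1,\qquad\mathcal A(\Delta+U_1Y^T+ZV_1^T)=0\quad\text{for some }Y,Z.\tag{11}$$

If instead $p<s$, let $\Omega$ be any fixed $(s;t,t)$-pattern of size $s$. Then (11) holds with $Y=Z=0$.

*The hard distribution.* Let $M$ be standard Gaussian on $\Omega$, and let $L=\beta(U_1V_2^T+U_2V_1^T)$ with $\beta>0$.

The leverage of the span of a matrix is at most its largest squared row norm divided by its squared least singular value. For $[U_1,U_2]$ and $[V_1,V_2]$, standard Gaussian bounds make this $O((k+\log n)/m)$. By (6), the pair $(L,M)$ lies in $\mathcal C$ and satisfies $\|M\|_\infty\le n$ with probability at least $0.9$. The assumed scheme must therefore succeed with probability at least $0.45$, for every $\beta$.

Condition on $\mathcal A,U_1,V_1$. The measurements are linear in the standard Gaussian vector $(U_2,V_2,M)$. By (11), they do not depend on its component along $z=(Z/\beta,Y/\beta,\Delta)$. Given the orthogonal component, $\langle M,\Delta\rangle$ is Gaussian with standard deviation $1/\|z\|_2$. So any decoder has

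$$\Pr\big(|\langle\widehat M-M,\Delta\rangle|\le1/10\big)\le0.08\,\|z\|_2 .$$

As $\beta\to\infty$, we have $\|z\|_2\to1$. By the reverse Fatou lemma, the unconditional success probability has limit superior at most $0.08$. This is a contradiction. ∎

### K. Proof of Theorem 4

For (b), use the preceding argument with $L=\beta U_1V_2^T$, where both factors have $k$ columns. A Gaussian operator with $p\le kn$ almost surely maps $U_1\mathbb R^{k\times n}$ onto $\mathbb R^p$. Hence (11) holds with $\Delta=e_1e_1^T$ and $Z=0$.

For (a), take $\rho=\lfloor(k-1)/2\rfloor$ and suppose $p<km/4$. Fix a realization in which (10) and its transpose hold, and in which $[U_1,U_2]$ and $[V_1,V_2]$ have full column rank and leverage $O((k+\log n)/m)$. Write $\bar{\mathcal A}$ for $\mathcal A$ modulo $\mathcal A(\mathcal T)$. Every map $v\mapsto\bar{\mathcal A}(uv^T)$ or $u\mapsto\bar{\mathcal A}(uv^T)$ has rank less than $m/2$.

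We need one observation. Let $\mathcal U,\mathcal K\subset\mathbb R^h$, with $h$ larger than an absolute constant, $\dim\mathcal U\le h/4$ and $\dim\mathcal K\ge h/2$. Then some $x\in e_1+\mathcal K$ lies outside $\mathcal U$ and increases its leverage by only $O(\log h/h)$ when adjoined.

Indeed, let $g$ be standard Gaussian in $\mathcal K$. Its projection onto $\mathcal U^\perp$ has covariance at most $I$ and trace at least $h/4$. With positive probability, this projection has entries $O(\sqrt{\log h})$ and norm $\Omega(\sqrt h)$. Adjoining such a $g$ has the claimed effect. By continuity, so does adjoining $x=e_1+\gamma g$ for large $\gamma$.

Apply the observation first to $\operatorname{span}[V_1,V_2]$ and the kernel of $x\mapsto\bar{\mathcal A}(e_1x^T)$, obtaining $v$. Apply it next to $\operatorname{span}[U_1,U_2]$ and the kernel of $x\mapsto\bar{\mathcal A}(xv^T)$, obtaining $u$. Then

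$$\bar{\mathcal A}(uv^T)=\bar{\mathcal A}(e_1v^T)=\bar{\mathcal A}(e_1e_1^T).$$

Hence $\mathcal A(e_1e_1^T)=\mathcal A(uv^T+U_1Y^T+ZV_1^T)$ for some $Y,Z$. Put

$$L=\beta(U_1V_2^T+U_2V_1^T),\qquad L'=U_1(\beta V_2+Y)^T+(\beta U_2+Z)V_1^T+uv^T.$$

Both have rank at most $k$, and $\mathcal A(L+e_1e_1^T)=\mathcal AL'$. The column space of $L'$ lies in $\operatorname{span}[U_1,U_2+Z/\beta,u]$, and its row space lies in $\operatorname{span}[V_1,V_2+Y/\beta,v]$. For large $\beta$, continuity and (6) make both matrices $(\nu,\nu)$-incoherent. So $(L,e_1e_1^T)$ and $(L',0)$ are members of $\mathcal C$ with equal measurements. ∎

### L. Proof of Theorem 5

Let $\mathcal U$ have dimension at most $k$ and leverage less than $1/h$. Let $H$ be Gaussian with $k+h$ rows, and let $\Pi$ project onto $(H\mathcal U)^\perp$. We call $\Pi H$ an *$h$-filter* for $\mathcal U$.

The filter annihilates $\mathcal U$. Almost surely it annihilates no nonzero $h$-sparse vector. Indeed, $H$ is injective on each of the finitely many spaces $\mathcal U+\mathbb R^\Lambda$ with $|\Lambda|\le h$, and $\mathcal U$ contains no such vector by (8).

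The filter can be computed from $HL'G$, where $L'$ is any matrix with column space $\mathcal U$ and $G$ is Gaussian with $k$ columns. This costs $k(k+h)$ measurements. Also, if a known linear map is injective on $\Sigma(s;t_1,t_2)$, then $s+1$ Gaussian combinations of its outputs almost surely determine a given member, by dimension counting.

Sample $\mathcal I,\mathcal J$ as in Lemma 4, with $\ell=\lceil\log_2n\rceil$. Its first two conclusions and their transposes hold with probability at least $1-1/n$.

*Round 1.* The block $L_{\mathcal I\mathcal J}$ has leverages at most $2\nu/q$, and $M_{\mathcal I\mathcal J}$ has degrees at most $t'$. Since $(2\nu/q)t'\le1/8$, Theorem 3(a) determines $M_{\mathcal I\mathcal J}$ from $O(k^2+k\log n+s)$ measurements. Its proof applies to blocks of any shape.

In the same round, measure $HX_{\mathcal I\mathcal J}G$ with $h=2t'$. Subtracting the contribution of $M_{\mathcal I\mathcal J}$ gives a $2t'$-filter for the column space of $L_{\mathcal I:}$. Obtain one for the row space of $L_{:\mathcal J}$ symmetrically.

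*Round 2.* The first filter annihilates $L_{\mathcal I:}$ and is injective on $\Sigma(s;t',t)$. So $s+1$ measurements determine $M_{\mathcal I:}$. Determine $M_{:\mathcal J}$ symmetrically.

In the same round, measure $HX_{:\mathcal J}G$ with fresh $H,G$ and $h=\min(2t,\lceil\sqrt{2s}\rceil)$. Subtracting the contribution of $M_{:\mathcal J}$ gives an $h$-filter $F_1$ for the column space of $L$. Obtain an $h$-filter $F_2$ for its row space symmetrically. This round costs $O(k^2+s)$ measurements.

*Round 3.* The map $X\mapsto(F_1X,XF_2^T)$ annihilates $L$. Every nonzero $\Delta\in\Sigma(2s;2t,2t)$ has a nonzero row or column with at most $h$ entries. This is clear if $h=2t$. Otherwise, failure would give more than $h$ rows with more than $h$ entries each, contradicting $h^2\ge2s$.

The map is therefore injective on $\Sigma(s;t,t)$, and $s+1$ further measurements determine $M$. ∎
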